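# Unbiased estimation of the characteristic exponent of stable laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the least sample size for which the exponent $\alpha$ of a strictly stable law has an unbiased estimate with a finite moment of a given order. This size is finite only if $\alpha$ is bounded away from zero. The result is applied to general stable laws, for which an explicit unbiased estimate is also given in the range $\alpha>1/2$.

## 1. Introduction

Stable laws are the limits of centered and normed sums of independent identically distributed random variables. They serve as models of heavy-tailed data, from price changes to particle fluxes in plasma. The exponent $\alpha$ governs the tails and is usually the first parameter to be estimated.

We follow the book of Zolotarev (1986). The characteristic function $\varphi$ of a stable law is given by
$$
\log\varphi(t)=\begin{cases}\lambda\left(it\gamma-|t|^\alpha+i\beta|t|^\alpha\tan\frac{\pi\alpha}2\operatorname{sign}t\right),&\alpha\ne1,\\ \lambda\left(it\gamma-|t|-i\beta t\frac2\pi\log|t|\right),&\alpha=1,\end{cases}\tag{1}
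$$
where $0<\alpha\le2$, $|\beta|\le1$, $\gamma\in\mathbb R$, $\lambda>0$. For a strictly stable law it can be written with one complex parameter $\ell$:
$$
\varphi(t)=\exp(-e^{\alpha\ell}t^\alpha),\qquad t>0,\quad |\alpha\operatorname{Im}\ell|<\pi/2.\tag{2}
$$
Real values of $\ell$ give the symmetric laws. Every stable density $g$ satisfies
$$
g(x)\le C(1+|x|)^{-1-\alpha}.\tag{3}
$$
For symmetric laws with $\alpha<2$ the reverse inequality also holds, with another positive constant.

Let $X_1,\dots,X_n$ be an independent sample from (2). Let $B_U^2$ and $B_V^2$ be the sample variances of $\operatorname{sign}X_j$ and $\log|X_j|$. Zolotarev's statistic
$$
\hat\nu=\frac6{\pi^2}B_V^2-\frac32B_U^2+1
$$
is an unbiased estimate of $\alpha^{-2}$ for every $n\ge2$. Two observations also suffice for $\alpha^{-1}$, since $\mathsf E\log_2|1+X_2/X_1|=1/\alpha$. This identity underlies the $U$-statistic of Fan (2001).

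Yanushkevichiene and Saenko (2013) estimate $\alpha$ itself by the inverse square root of a truncated $\hat\nu$. They prove asymptotic unbiasedness and bound the quadratic deviation. Other guarantees concerning $\alpha$ include the asymptotic normality of the maximum likelihood estimate (DuMouchel, 1973) and the finite-sample deviation bounds of Lember and Krutto (2020). For positive stable laws, the law of the ratio $X_1/X_2$ (Lamperti, 1958) gives $\mathsf E\,4X_1X_2/(X_1+X_2)^2=\alpha$, but this statistic is not integrable under any two-sided stable law.

We ask whether the bias in estimating $\alpha$ can be removed altogether, and how many observations this requires. In the terminology of Halmos (1946), we seek the degree of $\alpha$. We know of no earlier treatment of this question. Our results are the following.

**Theorem 1.1.** *Let $0<a<a'\le2$ and $1\le p<\infty$. An estimate $T(X_1,\dots,X_n)$ such that $\mathsf E|T|^p<\infty$ and $\mathsf ET=\alpha$ for every strictly stable law with $a\le\alpha\le a'$ exists if and only if*
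$$
\min\left\{\frac{na}{1+a},\;n-2\right\}>2p-1.\tag{4}
$$
*The same criterion holds for the symmetric laws alone.*

Thus an unbiased estimate exists exactly when $n\ge4$ and $(n-1)a>1$. One with finite variance exists exactly when $n\ge6$ and $(n-3)a>3$. On the whole range $0<\alpha\le2$ there is no unbiased estimate for any $n$.

For $a\le1/2$, an unbiased estimate from the least possible sample must depend on the unit of measurement. Removing this dependence costs exactly one observation.

**Theorem 1.2.** *Let $p=1$ and $a\le1/2$. An estimate as in Theorem 1.1 that also satisfies $T(cx)=T(x)$ for all $c>0$ exists if and only if $(n-2)a>1$.*

For $\alpha>1/2$ there is an elementary estimate that works with all four parameters unknown.

**Theorem 1.3.** *Let $p\ge1$ and $m>2p+1$, and let $X_1,\dots,X_{2m}$ be a sample from any law (1) with $\alpha>p-1/2$. Put $S_j=X_{2j-1}+X_{2j}$, $\bar S=m^{-1}\sum S_j$ and $Q=\sum(S_j-\bar S)^2$. Then*
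$$
\hat\alpha=1+\sum_{j=1}^m(X_{2j-1}-X_{2j})^2\left(\frac{m-1}{mQ}-\frac{2(S_j-\bar S)^2}{Q^2}\right)\tag{5}
$$
*satisfies $\mathsf E|\hat\alpha|^p<\infty$ and $\mathsf E\hat\alpha=\alpha$.*

## 2. Algorithm for constructing an unbiased estimate

For real $\ell$, the function (2) is the tail of a Weibull law, and the powers of a Weibull exponent are easy to estimate without bias. We transfer such estimates to the stable sample by the Fourier transform. This produces statistics with means close to $e^{s\ell}\alpha^\eta$. The factor $e^{s\ell}$ is then removed by a contour integral, in the manner of complex interpolation (Calderón, 1964).

Throughout this section the sample follows (2) with $\alpha\ge a$, and
$$
n\ge4,\qquad 0<pb<a<\min(2,\,p-1/2),\tag{6}
$$
where $b$ is an auxiliary number. Fix $b_1,b_2$ with $b<b_1<b_2<\min(a/p,\,b+1/p)$. Note that $b_2<1$.

Put $w(x)=(1+|x|)^{-1-a}$, and let $\|\cdot\|$ denote the norm of $\mathcal L_k=L^p\big(\mathbb R^k,\prod w(x_j)\,dx\big)$. By (3), the elements of $\mathcal L_k$ have finite $p$-th moments, and expectation is a continuous functional on $\mathcal L_k$. We also write
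$$
\Pi=\{\operatorname{Re}\alpha>b_1\},\qquad \Omega_s=\{\varepsilon:1/\varepsilon\in\Pi\}\cup\{|\varepsilon|<(2|s|+2n)^{-1}\}.
$$
The symbol $\Lambda(s)$ stands for a bound $\exp\big(C(1+|s|)^{3/2}\big)$, where $C$ may change from line to line. Complex powers take their principal values.

**Lemma 2.1.** *Let $P_z(x)=\Gamma(1-z)(-ix)^z$. If $-1/p<\operatorname{Re}z\le b$, then $\|P_z\|\le\Lambda(z)$ on each vertical line, and*
$$
\mathsf EP_z(X_1)=e^{z\ell}\,\Gamma(1-z/\alpha).
$$
*If $\operatorname{Re}z\le b$ and $|z|\le|s|+n$, then $|\Gamma(1-z\varepsilon)|^{\pm1}\le\Lambda(s)$ for $\varepsilon\in\Omega_s$.*

*Proof.* The norm bound is immediate. The formula is a form of the known Mellin transform of stable laws (Zolotarev, 1986). For $0<z\le b$ it follows by taking expectations in
$$
P_z(x)=z\int_0^\infty(1-e^{itx})t^{-z-1}dt,
$$
and it extends to the strip by analyticity.

In the last assertion only the case $|z\varepsilon|>1/2$ needs proof. Then $1/\varepsilon\in\Pi$, so $|z\varepsilon|\le|z|/b_1$. Moreover, $|z\varepsilon-j|\ge(b_1-b)/(2|z|)$ for all integers $j\ge1$. Stirling's formula and the reflection formula give the bound. ∎

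Let $W_1,W_2,\dots$ be independent standard exponential variables. For $k\ge2$ put
$$
d(t)=\Big(\sum_{i<j\le k}\log^2\frac{t_i}{t_j}\Big)^{1/2},\qquad \Phi_k(\eta,\varepsilon)=\mathsf E\big[(W_1\cdots W_k)^{-b\varepsilon}d(W)^{-\eta}\big].
$$
In logarithmic coordinates, $d$ is proportional to the distance from a line. Hence $\Phi_k$ is holomorphic for $\operatorname{Re}\eta<k-1$, $|\varepsilon|<1/b$. It is bounded when $|\varepsilon|\le1/b_1$ and $\operatorname{Re}\eta$ stays in a compact subset of $(-\infty,k-1)$, and it is positive for real arguments.

Set $\eta_k=kb-1+1/p$. By (6), $\eta_k<k-1$.

**Lemma 2.2.** *If $k\ge2$ and $\operatorname{Re}\eta<\eta_k$, there is $B_{k,\eta}\in\mathcal L_k$ such that*
$$
\mathsf EB_{k,\eta}=e^{kb\ell}\alpha^\eta\,\Phi_k(\eta,1/\alpha),\qquad B_{k,\eta}(2x)=2^{kb}B_{k,\eta}(x).
$$
*Its norm grows at most polynomially in $\eta$ on vertical lines.*

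*Proof.* For a smooth function $F$ with compact support in $(0,\infty)^k$, put
$$
F^\#(x)=\prod_j(-ix_j)\int F(t)e^{i\langle t,x\rangle}dt=\int\partial_1\cdots\partial_kF(t)\,e^{i\langle t,x\rangle}dt.
$$
Then $\mathsf EF^\#=\int F(t)\prod(-\varphi'(t_j))\,dt$. We cut $K(t)=(t_1\cdots t_k)^{-b}d(t)^{-\eta}$ into such pieces and define $B_{k,\eta}$ as the sum of their transforms. All constants below are polynomial in $|\eta|$ for fixed $\operatorname{Re}\eta$.

Let $\sigma,\sigma_j,R$ run over $2^{\mathbb Z}$. Take a smooth $\chi\ge0$ supported in $[1/2,2]$ with $\sum_\sigma\chi(\sigma r)=1$ for $r>0$. Put
$$
\omega(x)=|x|(1+|x|)^{-3},\qquad u_R(x)=\omega(x/R)^pw(x),\qquad \mu(R)=R^b\min(R,R^{-a})^{1/p}.
$$
Since $0<b<a/p$, the sequence $\mu(R)$ decreases geometrically in both directions.

*Pieces near the diagonal.* Write $t=r\mathbf 1+v$, where $\mathbf 1=(1,\dots,1)$ and $v\perp\mathbf 1$. For $\delta=\sigma/R\le1/8$, let $F=K\chi(\sigma r)\chi(R|v|)$. On its support $|v|\le r/2$.

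We have $K(t)=r^{-kb}K(\mathbf 1+v/r)$. For $u\perp\mathbf 1$, $|u|\le1/2$, the function $d^2(\mathbf 1+u)$ is smooth and comparable to $|u|^2$. Therefore a derivative of $F$ of order $i$ in $r$ and order $j$ in $v$ is at most $C\sigma^{kb}\delta^{-\operatorname{Re}\eta}\sigma^iR^j$.

The support has volume at most $C\sigma^{-1}R^{1-k}$, and $\langle t,x\rangle=r\sum x_j+\langle v,x\rangle$. Integration by parts gives
$$
|F^\#(x)|\le C\sigma^{kb}\delta^{-\operatorname{Re}\eta-1}\Big(1+\frac{|\sum x_j|}\sigma\Big)^{-2}\prod_j\omega(x_j/R).
$$
By Young's inequality,
$$
\int\Big(1+\frac{|\sum x_j|}\sigma\Big)^{-2p}\prod_j u_R(x_j)\,dx\le C\sigma\|u_R^{*k}\|_{L^\infty}\le C\sigma\|u_R\|_{L^{k/(k-1)}}^k\le C\delta\min(R,R^{-a})^k.
$$
The last step uses $w\le1$ and $w\le|x|^{-1-a}$ in turn. In the second case the integral converges at zero because $a<p-1/2$. Thus
$$
\|F^\#\|\le C\delta^{\eta_k-\operatorname{Re}\eta}\mu(R)^k,
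$$
which is summable over $\delta$ and $R$.

*Remaining pieces.* Let $\Theta$ be the sum of the cut-offs just used, extended by $1$ to the diagonal. It is smooth and invariant under $t\mapsto2t$. It equals $1$ for $|v|\le r/16$ and vanishes for $|v|\ge r/2$. Hence all derivatives of $(1-\Theta)K$ in the variables $\log t_j$ are bounded by $C\prod t_j^{-b}(1+|\log t_j|)^{|\operatorname{Re}\eta|}$.

For $F=(1-\Theta)K\prod\chi(\sigma_jt_j)$ this gives
$$
|F^\#(x)|\le C\prod_j\sigma_j^b(1+|\log\sigma_j|)^{|\operatorname{Re}\eta|}\omega(x_j/\sigma_j).
$$
Since $\int u_R\le C\min(R,R^{-a})$, we get $\|F^\#\|\le C\prod\mu(\sigma_j)(1+|\log\sigma_j|)^{|\operatorname{Re}\eta|}$. This is summable too.

Doubling permutes the cut-offs, which gives the scaling relation. The function $|\varphi'|$ is a multiple of a Weibull density, so dominated convergence yields
$$
\mathsf EB_{k,\eta}=\int K(t)\prod_j(-\varphi'(t_j))\,dt.
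$$
For real $\ell$, the function $-\varphi'$ is the density of $e^{-\ell}W_1^{1/\alpha}$, and the stated formula follows. Both sides are holomorphic in $\ell$ for $|\alpha\operatorname{Im}\ell|<\pi/2$. ∎

The next lemma removes any error that is small for large $|\alpha|$.

**Lemma 2.3.** *Let $F$ be holomorphic in $\Pi$ with $|F(\alpha)|\le M|\alpha|^{-3}$, and let $0\le\operatorname{Re}s\le(n-1)b$. There is $h\in\mathcal L_n$, homogeneous of degree $s$, with $\mathsf Eh=e^{s\ell}F(\alpha)$ and $\|h\|\le M\Lambda(s)$.*

*Proof.* For $v>0$ put $D_v=P_b(x_1+e^{-v}x_2)-P_b(x_1)$. Treating separately the case $|e^{-v}x_2|\le|x_1|/2$ and its complement, we find
$$
|D_v|\le C|e^{-v}x_2|^{b_2}|x_1|^{b-b_2}.
$$
Hence $\|D_v\|\le Ce^{-b_2v}$. By strict stability,
$$
\mathsf ED_v=e^{b\ell}\,\Gamma(1-b/\alpha)\big[(1+e^{-\alpha v})^{b/\alpha}-1\big]=e^{b\ell}\,\Gamma(1-b/\alpha)\frac b\alpha\sum_{j\ge1}c_j(\alpha)e^{-j\alpha v},
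$$
where $c_j(\alpha)=\frac1j\binom{b/\alpha-1}{j-1}$. Here $c_1=1$, and $|c_j|\le1$ in $\Pi$.

Put $z=(s-b)/(n-2)$. By (6), $-1/p<\operatorname{Re}z\le b$. Consider the equation
$$
G(\alpha)+\sum_{j\ge2}c_j(\alpha)G(j\alpha)=\frac{\alpha F(\alpha)}{b\,\Gamma(1-b/\alpha)\,\Gamma(1-z/\alpha)^{n-2}}
$$
in the Banach space of holomorphic functions on $\Pi$ with norm $\sup|\alpha^2G(\alpha)|$. The sum defines an operator of norm at most $\sum_{j\ge2}j^{-2}<1$. So there is a solution $G$ of norm at most $M\Lambda(s)$.

Let $b_3=(b_1+b_2)/2$ and
$$
\kappa(v)=\frac1{2\pi i}\int_{\operatorname{Re}\alpha=b_3}G(\alpha)e^{\alpha v}d\alpha.
$$
Then $|\kappa(v)|\le M\Lambda(s)e^{b_3v}$. By Cauchy's formula, the Laplace transform of $\kappa$ equals $G$ for $\operatorname{Re}\alpha>b_3$. The statistic
$$
h=\int_0^\infty\kappa(v)D_v\,dv\cdot\prod_{j=3}^nP_z(x_j)
$$
has the required properties. ∎

**Lemma 2.4.** *Suppose that $h\in\mathcal L_n$ has mean $\alpha A(1/\alpha)$, where $A$ is bounded and holomorphic in $\Omega_0$ and $A(0)\ne0$. Then $\mathcal L_n$ contains a real unbiased estimate of $\alpha$. If $h(2x)=h(x)$, this estimate can be chosen scale invariant.*

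*Proof.* By Taylor's formula, the mean of $h/A(0)$ is
$$
\alpha+a_0+a_1/\alpha+a_2/\alpha^2+F(\alpha),
$$
with $F=O(|\alpha|^{-3})$ in $\Pi$. Put $l_1=\log_2|1+x_2/x_1|$ and $l_2=\log_2|1+x_4/x_3|$. Subtract from $h/A(0)$ the statistic $a_0+a_1l_1+a_2l_1l_2$ and the statistic of Lemma 2.3 with $s=0$. The real part $T$ of the result is unbiased.

If $h(2x)=h(x)$, then $\int_0^1T(2^ux)\,du$ is unbiased and scale invariant. ∎

For $2\le k\le n-1$ put
$$
z_k=\frac{s-kb}{n-k},\qquad s_k=kb-\frac{n-k}p,\qquad H_k(s,\eta)=B_{k,\eta}(x_1,\dots,x_k)\prod_{j>k}P_{z_k}(x_j).
$$
If $\operatorname{Re}\eta<\eta_k$ and $s_k<\operatorname{Re}s\le nb$, then $H_k(s,\eta)\in\mathcal L_n$ and
$$
\mathsf EH_k(s,\eta)=e^{s\ell}\alpha^\eta\,\Phi_k(\eta,1/\alpha)\,\Gamma(1-z_k/\alpha)^{n-k}.\tag{7}
$$
We need $(s,\eta)=(0,1)$, but this point may lie outside all these regions. It is reached by interpolating between $k=2$ and $k=n-1$.

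**Proposition 2.5.** *Assume (6) and put $\rho=pb/(1+pb)$. If $\min(n\rho,\,n-2)>2p-1$, then $\mathcal L_n$ contains an unbiased estimate of $\alpha$.*

*Proof.* Let $\eta(s)=1+\rho s$. For every $k$,
$$
\eta_k-\eta(s_k)=(n\rho-2p+1)/p>0.
$$
We have $s_2<0$, because $2pb<2p-1<n-2$. We have $s_{n-1}>0$, because $n\rho>1$. Choose $s_-$ slightly above $s_2$ and $s_+$ slightly above $s_{n-1}$, so that
$$
s_-<0<s_+<(n-1)b,\qquad \eta(s_-)<\eta_2,\qquad \eta(s_+)<\eta_{n-1}.
$$
Fix an integer $J\ge\eta(s_+)+3$.

The independence of $W_1+W_2$ and $W_1/W_2$ gives
$$
\Phi_2(\eta,\varepsilon)=2\Gamma(2-2b\varepsilon)\int_0^\infty v^{-\eta}\big(2\cosh(v/2)\big)^{2b\varepsilon-2}dv.
$$
After $J$ integrations by parts, the function
$$
\Psi(\eta,\varepsilon)=(1-\eta)\cdots(J-\eta)\,\Phi_2(\eta,\varepsilon)
$$
extends holomorphically to $\operatorname{Re}\eta<J+1$. It is bounded when $|\varepsilon|\le1/b_1$ and $\operatorname{Re}\eta$ stays in a compact part of this range. Also $\Psi(1,0)=(J-1)!/2\ne0$.

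For $s_-\le\operatorname{Re}s\le s_+$ and $\varepsilon\in\Omega_s$ define
$$
\begin{aligned}
A(s,\varepsilon)&=\Psi(\eta(s),\varepsilon)\,\Gamma(1-z_2\varepsilon)^{n-2},\\
Q_j(s,\varepsilon)&=\Phi_{n-1}(\eta(s)-j,\varepsilon)\,\Gamma(1-z_{n-1}\varepsilon),\qquad 0\le j<J,\\
\Delta(s)&=\prod_{j<J}Q_j(s,0).
\end{aligned}
$$
These functions are holomorphic and bounded by $\Lambda(s)$, and $\Delta(0)A(0,0)\ne0$. On both boundary lines of the strip we construct statistics $h_s$ with
$$
\|h_s\|\le\Lambda(s),\qquad \mathsf Eh_s=e^{s\ell}\alpha^{\eta(s)}\Delta(s)A(s,1/\alpha).\tag{8}
$$

On the left line, by (7), we may take $h_s=\Delta(s)\prod_{j=1}^J(j-\eta(s))\cdot H_2(s,\eta(s))$.

On the right line, $H_{n-1}(s,\eta(s)-j)$ has mean $e^{s\ell}\alpha^{\eta(s)-j}Q_j(s,1/\alpha)$. Choose numbers $d_j(s)$ so that
$$
E_s(\varepsilon)=\Delta(s)A(s,\varepsilon)-\sum_{j<J}d_j(s)\,\varepsilon^jQ_j(s,\varepsilon)
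$$
vanishes to order $J$ at $\varepsilon=0$. This is a triangular linear system with determinant $\Delta(s)$, and its right side contains the factor $\Delta(s)$. The adjugate matrix therefore gives a solution even where $\Delta(s)=0$. This solution is polynomial in the first $J$ Taylor coefficients of $A$ and the $Q_j$.

Cauchy's inequalities give $|d_j(s)|\le\Lambda(s)$. Schwarz's lemma then gives $|E_s(\varepsilon)|\le\Lambda(s)|\varepsilon|^J$ throughout $\Omega_s$. Consequently
$$
|\alpha^{\eta(s)}E_s(1/\alpha)|\le\Lambda(s)|\alpha|^{-3},\qquad\alpha\in\Pi.
$$
Apply Lemma 2.3 to this function, and add the resulting statistic to $\sum_jd_j(s)H_{n-1}(s,\eta(s)-j)$. The sum satisfies (8).

All these statistics are given by series and integrals that are jointly measurable in $(s,x)$. With both lines oriented upwards, put
$$
h=\frac1{2\pi i}\left(\int_{\operatorname{Re}s=s_+}-\int_{\operatorname{Re}s=s_-}\right)h_s\,e^{s^2}\frac{ds}s.
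$$
The integrals converge absolutely in $\mathcal L_n$. By (8) and the residue theorem, $\mathsf Eh=\alpha\Delta(0)A(0,1/\alpha)$. Lemma 2.4 completes the proof. ∎

## 3. Evaluation of the least sample size

We now drop assumption (6). Let $T$ be unbiased, with a finite $p$-th moment, for all symmetric laws with $a\le\alpha\le a'$. Since $a<2$, the reverse of (3) shows that $T\in\mathcal L_n$.

Continuing an unbiasedness identity beyond the parameter set is a classical way to prove nonexistence. Here we continue it past $\alpha=2$, where the densities change sign, and let $\alpha\to\infty$. For all $\alpha,\sigma>0$ put
$$
f_\alpha(x)=\frac1\pi\int_0^\infty e^{-t^\alpha}\cos tx\,dt,\qquad f_{\alpha,\sigma}(x)=\sigma^{-1}f_\alpha(x/\sigma).
$$

We need the following case of the Denjoy–Carleman theorem (Hörmander, 1990, Theorem 1.3.8). Let $G$ be smooth on an open interval, with $|G^{(m)}|\le C^{m+1}(m\log(m+2))^m$ for all $m\ge1$ on each compact subinterval. If $G$ vanishes on some open subinterval, then $G\equiv0$.

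**Lemma 3.1.** *For all $\alpha\in(a,\infty)$ and $\sigma>0$,*
$$
\int T(x)\prod_jf_{\alpha,\sigma}(x_j)\,dx=\alpha.\tag{9}
$$

*Proof.* Let $\alpha$ vary in a compact subset of $(a,\infty)$. Take $0<r_0\le1/2$ with $\alpha-r_0\ge a$. Put $u(t)=\partial_\alpha^m(e^{-t^\alpha}-e^{-t^2})$ and let $0\le j\le3$.

For $t\le1$, Cauchy's inequality on the circle $|\zeta-\alpha|=r_0$ gives $|(t\partial_t)^ju|\le Cm!\,r_0^{-m}t^a$.

For $t\ge1$, use the circle of radius $r_0/(1+\log t)$. On it $|t^{\zeta-\alpha}-1|<2/3$, so $\operatorname{Re}t^\zeta\ge t^\alpha/3$. Hence
$$
|(t\partial_t)^ju|\le Cm!\,r_0^{-m}(1+\log t)^me^{-t^a/4}.
$$
For $y,m\ge1$ we have $1+\log y\le8(1+\log m)e^{y/(8m)}$. Taking $y=t^a$, we conclude that
$$
|(t\partial_t)^ju(t)|\le M_m\min(t^a,t^{-2}),\qquad M_m=C^{m+1}m!\log^m(m+2).
$$

Split $\int u(t)\cos tx\,dt$ by a smooth dyadic partition. The piece with $t\asymp\tau$ is at most
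$$
CM_m\,\tau\min(\tau^a,\tau^{-2})\min(1,|\tau x|^{-3}),
$$
and these bounds sum to at most $CM_mw(x)$. Since also $f_2\le Cw$, we obtain $|\partial_\alpha^mf_\alpha|\le CM_mw$.

By Leibniz's rule, for fixed $\sigma$ the difference of the two sides of (9) satisfies the Denjoy–Carleman bounds. It vanishes on $(a,a')$, and hence everywhere. ∎

**Lemma 3.2.** *For $\varepsilon=1/\alpha\le1/10$ and $1\le y\le2$, one can write*
$$
yf_\alpha(yz)=e^{iyz}A_+(z,y,\varepsilon)+e^{-iyz}A_-(z,y,\varepsilon),
$$
*where, for $0\le j\le3$ and $0\le m\le2$,*
$$
|\partial_y^j\partial_\varepsilon^mA_\pm|\le C(1+|z|)^{m-1}(1+\varepsilon|z|)^{-3}.
$$

*Proof.* Since $e^{-t^\alpha}=\mathsf P(W_1^\varepsilon>t)$, we have
$$
yf_\alpha(yz)=\frac{\mathsf E\sin(yzW_1^\varepsilon)}{\pi z}.\tag{10}
$$
For $|z|\le1$, the required derivatives of (10) are bounded, and we take $A_-=0$. For $|z|>1$ take
$$
A_\pm=\pm\frac1{2\pi iz}\int_{\mathbb R}e^{\pm iyz(e^{\varepsilon v}-1)}e^{v-e^v}dv.
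$$
Differentiate first in $\varepsilon$ and then in $y$. The result is a finite sum of terms
$$
z^{m'-1}(\varepsilon z)^{j'}\int u\,e^{\pm iyz(e^{\varepsilon v}-1)}e^{v-e^v}dv,\qquad m'\le m,\quad j'\le j,
$$
where $u$ is a polynomial in $y$, $v$, $e^{\varepsilon v}$ and $(e^{\varepsilon v}-1)/\varepsilon$. The $v$-derivative of the phase is $\pm y\varepsilon ze^{\varepsilon v}$. Six integrations by parts show that each integral is $O((1+\varepsilon|z|)^{-6})$, uniformly in $\varepsilon$ and $y$. ∎

We now average over the scale and take a second difference in $1/\alpha$. Fix a smooth $\psi\ge0$ with support in $(1,2)$ and integral $1$. For $0<\sigma\le1\le R$ with $\varepsilon=\sigma/R\le1/30$, put
$$
k_\varepsilon(z)=\int\psi(y)\prod_jyf_{1/\varepsilon}(yz_j)\,dy,\qquad D(x)=\sigma^{-n}(k_\varepsilon-2k_{2\varepsilon}+k_{3\varepsilon})(x/\sigma).
$$
By (9) and (10),
$$
\varepsilon\int TD\,dx=\frac13,\qquad |D(x)|\le4\prod_j|\pi x_j|^{-1}.\tag{11}
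$$

**Lemma 3.3.** *If $n\ge2$, then for all $h\in\mathcal L_n$,*
$$
\Big|\int hD\,dx\Big|\le C\|h\|\,\varepsilon^{1-1/p}R^{2a/p}(\sigma^{-1}+R^a)^{(n-2)/p}.
$$

*Proof.* Multiply the expansions of Lemma 3.2 and integrate by parts three times in $y$. This gives
$$
|\partial_\varepsilon^2k_\varepsilon(z)|\le C(1+|z|)^2\sum_{e\in\{\pm1\}^n}(1+|\langle e,z\rangle|)^{-3}\prod_j\frac{(1+\varepsilon|z_j|)^{-3}}{1+|z_j|}.
$$
By symmetry it suffices to consider the region $|z_1|\ge|z_2|\ge\dots\ge|z_n|$. There, for each $e$,
$$
(1+|z|)^2\le C(1+|z_1|)(1+|z_2|)(1+|\langle e,z\rangle|).
$$
Therefore
$$
|D(x)|\le CR^{-2}\sum_e\Big(1+\frac{|\langle e,x\rangle|}\sigma\Big)^{-2}\prod_j\Big(1+\frac{|x_j|}R\Big)^{-3}\prod_{j\ge3}\frac1{\sigma+|x_j|}.
$$

By Hölder's inequality, we must bound the norm of $D\prod w(x_j)^{-1/p}$ in $L^q(dx)$, where $1/p+1/q=1$. We take the norms one variable at a time, starting with $x_1$.

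- In $x_1$, we have $(1+|x_1|/R)^{-3}w(x_1)^{-1/p}\le R^{(1+a)/p}$, and the factor containing $\langle e,x\rangle$ has norm $C\sigma^{1/q}$.
- The variable $x_2$ contributes at most $CR^{(1+a)/p+1/q}$.
- Each remaining variable contributes at most $C\sigma^{-1/p}$ from $|x_j|\le1$ and $CR^{a/p}$ from $|x_j|>1$.

The product of these quantities with $R^{-2}$ is the stated bound. ∎

**Proof of Theorem 1.1.** Suppose that (4) holds. Then
$$
a_*=\frac{2p-1}{n-2p+1}<\min(a,\,p-1/2).
$$
Decreasing $a$ only strengthens the existence claim, so we may assume $a_*<a<p-1/2$. Choose $b$ with $a_*<pb<a$. Then (6) holds and $n\rho>2p-1$, so Proposition 2.5 gives the estimate.

Conversely, suppose that $T$ exists for the symmetric laws and that (4) fails. We may assume $n\ge2$, since (4) always fails for $n=2$. Let $\varepsilon\to0$, with the following choice of $R$ and $\sigma$.

- If $n-2\le2p-1$, take $R=1$ and $\sigma=\varepsilon$.
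- Otherwise $na/(1+a)\le2p-1$, and we take $R=\varepsilon^{-1/(1+a)}$ and $\sigma=R^{-a}$.

By Lemma 3.3, the functional $h\mapsto\varepsilon\int hD\,dx$ has norm at most $C\varepsilon^{(2p-1-\xi)/p}$. Here $\xi=n-2$ in the first case and $\xi=na/(1+a)$ in the second. These functionals are thus uniformly bounded on $\mathcal L_n$.

By the inequality in (11), they tend to zero on bounded functions with compact support in $(\mathbb R\setminus\{0\})^n$. Such functions are dense in $\mathcal L_n$, so $\varepsilon\int TD\,dx\to0$. This contradicts the equality in (11). ∎

**Proof of Theorem 1.2.** Let $(n-2)a>1$, so that $n\ge5$. Decrease $a$ if necessary and choose $b$ with $1<(n-2)b<(n-2)a<3/2$. Then (6) holds with $p=1$, and $s_{n-2}<0$, $\eta_{n-2}>1$. The statistic $H_{n-2}(0,1)$ is therefore defined, and it is invariant under doubling. By (7), Lemma 2.4 applies to it.

Now let $(n-2)a\le1$, and suppose that $T$ is unbiased and scale invariant. By Theorem 1.1, $n\ge4$. For a point $u$ of the unit sphere with nonzero coordinates, let $v_1\ge\dots\ge v_n$ be their absolute values. Put
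$$
I(u)=\int_0^\infty\prod_j\min\big(rv_j,(rv_j)^{-a}\big)\frac{dr}r,\qquad I_\alpha(u)=\int_0^\infty\prod_j\frac{\min(rv_j,1)}{(1+rv_j/\alpha)^3}\frac{dr}r.
$$
Pass to polar coordinates. The inclusion $T\in\mathcal L_n$, together with (9) and Lemma 3.2, gives
$$
\int\frac{|T(u)|\,I(u)}{v_1\cdots v_n}\,du<\infty,\qquad 1\le C\int\frac{|T(u)|}{v_1\cdots v_n}\,\frac{I_\alpha(u)}\alpha\,du\quad(\alpha\ge10).
$$
Restricting the integral $I$ to $1\le rv_{n-1}\le2$, we get
$$
I(u)\ge c\,\frac{v_n}{v_{n-1}}\Big(\frac{v_{n-1}}{v_1}\Big)^{(n-2)a}\ge c\,\frac{v_n}{v_1}.
$$
On the other hand,
$$
I_\alpha(u)\le v_n\int_0^\infty(1+rv_1/\alpha)^{-3}dr\le\alpha\,\frac{v_n}{v_1}.
$$
Hence $I_\alpha/\alpha\le CI$. For fixed $u$ we have $I_\alpha(u)=O(\log\alpha)$. Dominated convergence gives a contradiction as $\alpha\to\infty$. ∎

## 4. Application to general stable laws

In measurements, such as those of plasma fluxes in Yanushkevichiene and Saenko (2013), the shift is unknown as well. Let
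$$
N_p(a)=1+\big\lfloor\max\{2p+1,\ (2p-1)(1+1/a)\}\big\rfloor
$$
be the least $n$ satisfying (4).

**Corollary 4.1.** *For the class of all laws (1) with $a\le\alpha\le a'$, the least sample size admitting an unbiased estimate of $\alpha$ with a finite $p$-th moment lies between $N_p(a)$ and $2N_p(a)$. For $n\ge2N_2(a)$ there are unbiased estimates whose quadratic deviation is $O(1/n)$ under each law of the class.*

*Proof.* The class contains the symmetric laws, which gives the lower bound. The differences $X_{2j-1}-X_{2j}$ are symmetric stable with the same exponent, which gives the upper bound. For the last claim, average an estimate of finite variance over disjoint groups of $2N_2(a)$ observations. ∎

The explicit estimate (5) comes from an integration by parts, as in Stein's (1981) treatment of the normal law. The role of the normal differential equation is played by the following identity. Let $g$ be the density of the law (1), let $g_2=g*g$, and put
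$$
\varrho(s)=(1+|s|)^{-1-\alpha},\qquad r_p(s)=\int|2x-s|^{2p}g(x)g(s-x)\,dx.
$$

**Lemma 4.2.** *If $\alpha>p-1/2$, then $r_p(s)\le C(1+|s|)^{2p}\varrho(s)$. If $\alpha>1/2$, there is a real constant $c$ such that*
$$
r_1'(s)=-\big((\alpha-1)s+2c\big)g_2(s).\tag{12}
$$

*Proof.* In the region $|x|\le2(1+|s|)$, use (3) and $\varrho*\varrho\le C\varrho$. Outside it, the integrand is at most $C|x|^{2p-2-2\alpha}$. This proves the bound.

By (1), for $t\ne0$ we have
$$
t(\log\varphi)''=(\alpha-1)(\log\varphi)'+ic,
$$
where $c=(1-\alpha)\lambda\gamma$ if $\alpha\ne1$ and $c=-2\lambda\beta/\pi$ if $\alpha=1$.

For $\alpha>1/2$ the function $xg(x)$ is square integrable, and $r_1=s^2g_2-4(xg)*(xg)$. The Fourier transform of $r_1$ is therefore the distribution $\hat r_1=-(\varphi^2)''+4\varphi'^2$. Both $\varphi^2$ and $t(\varphi^2)'$ are absolutely continuous, so $t\hat r_1$ is an integrable function. Explicitly,
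$$
t\hat r_1=-2t(\log\varphi)''\varphi^2=-(\alpha-1)(\varphi^2)'-2ic\varphi^2.
$$
Fourier inversion gives (12). ∎

**Proof of Theorem 1.3.** The last bracket in (5) is at most $3/Q$ in absolute value. By Lemma 4.2, the moment claim follows from
$$
\int(1+|s_1|)^{2p}Q(s)^{-p}\prod_j\varrho(s_j)\,ds<\infty.\tag{13}
$$
The region $4\sqrt Q\ge1+|s_1|$ clearly gives a finite contribution. In its complement $|s_j-s_1|\le(1+|s_1|)/2$, so $\varrho(s_j)\le C\varrho(s_1)$. The function $Q$ is a positive definite quadratic form in the $m-1$ differences $s_j-s_1$, and $m-1>2p$. Integration over $s_2,\dots,s_m$ therefore gives at most
$$
C(1+|s_1|)^{m-1}\varrho(s_1)^m\le C\varrho(s_1).
$$
This proves (13).

Put $F_j=(S_j-\bar S)/Q$. The last bracket in (5) equals $\partial F_j/\partial S_j$. For almost all values of the other sums, $F_j$ is smooth in $S_j$ and is $O(1/|S_j|)$ at infinity. Since $r_1(s)=O(|s|^{1-\alpha})$, integration by parts with (12) leaves no boundary terms:
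$$
\mathsf E\Big[(X_{2j-1}-X_{2j})^2\frac{\partial F_j}{\partial S_j}\Big]=\mathsf E\big[((\alpha-1)S_j+2c)F_j\big].
$$
Both expectations converge absolutely, by (13) and $|F_j|\le Q^{-1/2}$. Sum over $j$ and use $\sum F_j=0$ and $\sum S_jF_j=1$. The result is $\mathsf E\hat\alpha-1=\alpha-1$. ∎

## 5. Conclusion

Two strictly stable observations give unbiased estimates of $1/\alpha$ and $1/\alpha^2$ on the whole parameter range, whereas no finite sample gives one of $\alpha$. Under the restriction $\alpha\ge a$, exactly $\max(4,\lfloor1/a\rfloor+2)$ observations are needed. With finite variance the number is exactly $\max(6,\lfloor3/a\rfloor+4)$. Condition (4) fails for large $p$, so every such estimate is unbounded and sometimes takes values outside $(0,2]$.

For general stable laws, formula (5) is unbiased with eight observations when $\alpha>1/2$, and it has finite variance with twelve when $\alpha>3/2$. The least sample size for this class is determined here only up to a factor of two.
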